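# Which bipartite experiments can estimate the total treatment effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite experiment, an outcome unit reveals its outcome under global treatment only when all of its intervention units are treated. Model-free guarantees for the total treatment effect have therefore relied on sparse graphs. We determine what can be estimated on an arbitrary graph under independent assignment. An obvious necessary condition for consistency is that every non-negligible subpopulation contain, with high probability, one fully treated unit and one fully control unit. First, we prove that this condition is also sufficient, up to an arbitrarily small change in the treatment probability. It therefore identifies the critical probability for estimation on every sequence of graphs. Second, when the condition fails and no intervention unit is dominant, we find the minimax risk and the shortest valid confidence intervals to first order. Third, we show that the Horvitz–Thompson and Hájek estimators can be inconsistent above the critical probability, while weights computable in polynomial time are always consistent there. The characterization is false for general dependent designs.

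## 1 Introduction to estimability in bipartite experiments

A bipartite experiment randomizes treatments over *intervention units* and records outcomes on *outcome units*. A known graph specifies which treatments can affect which outcomes (Zigler and Papadogeorgou, 2021). For example, a marketplace may randomize the pricing of items and measure the satisfaction of customers (Harshaw et al., 2023). The usual target is the total treatment effect, which compares treating all intervention units with treating none.

Lu et al. (2025) studied this target under Bernoulli randomization without an outcome model. They proved that the Hájek estimator is consistent if outcome units have bounded degrees and every intervention unit reaches a vanishing fraction of them. For other graphs, they suggested changing the estimand or adding structural assumptions. This raises the question of when such a retreat is necessary, and how much can still be learned when it is.

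Variance bounds for inverse probability weighting (Ugander et al., 2013; Aronow and Samii, 2017) cannot settle this question, because they concern particular estimators. Two recent papers consider all estimators. Kandiros et al. (2026) optimize over designs as well, and bound the minimax risk of a network experiment through its conflict graph. Karwa and Airoldi (2026), the closest work to ours, bound the risk of a fixed design from below through the probabilities that sets of potential outcomes are jointly missing. They also give sufficient conditions for the Horvitz–Thompson estimator to be rate optimal. Our lower bounds in Theorems 3.2 and 3.3 are instances of theirs. Our main result is a converse valid for every graph: under independent assignment, joint missingness is essentially the only obstacle to consistency.

The paper has four main results. First, we split any population into a part that is rarely observed at a slightly lower treatment probability and a part whose total has an accurate, exactly unbiased estimator. Second, we deduce finite-sample upper and lower bounds on the minimax risk in terms of one overlap index, and hence the threshold for consistency. No bound on the degrees is needed. Third, we determine the first-order risk and interval length below the threshold. Fourth, we show that the standard estimators miss the threshold, and we give a computable estimator that reaches it. The main proof decouples the assignment from the identity of a selected fully treated unit, and then converts this coupling into signed weights on observed outcomes.

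Throughout, $[n]=\{1,\dots,n\}$ and $\|y\|_n^2=n^{-1}\sum_i y_i^2$. We identify a vector in $\{0,1\}^m$ with the set of its nonzero coordinates. Scalars are subtracted from vectors coordinatewise. Limits refer to an arbitrary sequence of graphs.

## 2 Setup: potential outcomes, randomization, risk, and overlap

### 2.1 Potential outcomes and treatment assignment

We use the notation of Lu et al. (2025). There are $m$ intervention units and $n$ outcome units. Outcome unit $i$ has a nonempty set of neighbors $\mathcal G_{+i}\subset[m]$, of size $G_{+i}$. Intervention unit $k$ has neighbors $\mathcal G_{k+}\subset[n]$, of size $G_{k+}$. Put
$$\Delta=\max_k G_{k+}/n .$$

**Assumption 1.** The fixed potential outcome $Y_i(z)$ depends on $z\in\{0,1\}^m$ only through the coordinates in $\mathcal G_{+i}$.

**Assumption 2.** The treatments $Z_k\sim\mathrm{Bernoulli}(p_k)$ are independent.

Write $P_{\mathbf p}$ for the law of $Z$, where $\mathbf p=(p_1,\dots,p_m)$. We write a scalar $p$ when all the $p_k$ are equal. The data are $Z$ and $Y_i=Y_i(Z)$, and the estimand is
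$$\tau=n^{-1}\sum_{i=1}^n\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}.$$
Unit $i$ is *fully treated* if $T_i=\prod_{k\in\mathcal G_{+i}}Z_k$ equals one, and *fully control* if $C_i=\prod_{k\in\mathcal G_{+i}}(1-Z_k)$ equals one. Network experiments with neighborhood interference are a special case. So are those that randomize clusters independently, with the clusters as intervention units.

### 2.2 Minimax risk and the overlap deficit

Let $\mathcal Y_\infty$ be the class of potential outcomes that satisfy Assumption 1 and lie in $[-1,1]$. Let $\mathcal Y_2$ be the larger class in which boundedness is replaced by $\|Y(\mathbf 1)\|_n\le1$ and $\|Y(\mathbf 0)\|_n\le 1$. Define
$$\mathcal R_a(\mathbf p)=\inf_{\hat\tau}\sup_{Y\in\mathcal Y_a}E_{\mathbf p}(\hat\tau-\tau)^2\qquad(a=2,\infty),$$
where the infimum is over all estimators.

For a subpopulation $A\subset[n]$, let
$$\pi_{\mathbf p}(A)=P_{\mathbf p}(T_i=1\text{ for some }i\in A).$$

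**Definition 2.1.** The *overlap deficit* is
$$b(\mathbf p)=\max_{A\subset[n]}\ \frac{|A|}{n}\,\{1-\pi_{\mathbf p}(A)\}.$$

The deficit is nonincreasing in $\mathbf p$, and its counterpart for the control arm is $b(1-\mathbf p)$. It tends to zero exactly when every prespecified subpopulation of non-vanishing share contains a fully treated unit with probability tending to one.

### 2.3 Examples

**Example 1 (Degree bounds).** Suppose $G_{+i}\le d$ for all $i$. The Horvitz–Thompson estimator of $|A|/n$ has variance at most $dp^{-d}\Delta|A|/n$, and it vanishes when $A$ has no fully treated unit. Chebyshev's inequality gives the upper bound in
$$(1-p)\Delta\le b(p)\le dp^{-d}\Delta .$$
The lower bound follows by taking $A=\mathcal G_{k+}$ and holds on every graph. Thus Assumption 4 of Lu et al. (2025) implies $b(p)\to0$ for every $p$.

**Example 2 (Spread neighborhoods).** Suppose $G_{+i}\le d$, and every $U\subset[m]$ lies in at most $n\kappa^{-|U|}$ of the sets $\mathcal G_{+i}$. The spread lemma (Frankston et al., 2021; Mossel et al., 2022) states that then $\pi_p([n])\ge1/2$ for $p\ge K_1\log(2d)/\kappa$, with $K_1$ universal. A subpopulation of share $a$ satisfies the same hypothesis with $a\kappa$ in place of $\kappa$. Superposing independent assignments gives $1-\pi_p(A)\le2^{-\lfloor pa\kappa/\{K_1\log(2d)\}\rfloor}$. Hence $b(p)=O\{\log(2d)/(p\kappa)\}$, with no exponential dependence on the degree.

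**Example 3 (Markets).** Fix $\lambda>1$ and let $d\to\infty$. There are $N=\lceil\lambda^d\rceil$ separate markets, each with $d$ categories of two items. A market has $2^d$ customers, one for each way to choose an item from every category. Another $N2^d$ customers each depend on one private item. Items are intervention units and customers are outcome units. Here $m\sim n/2$ and $d\asymp\log n$. We return to this graph in Section 3.4.

## 3 Estimation and inference

Assumptions 1 and 2 hold unless stated otherwise. We fix a tolerance $t\in(0,1/4]$, which may be arbitrarily small.

### 3.1 Point estimator

The following decomposition underlies all our upper bounds.

**Theorem 3.1 (Unobserved or estimable).** There are constants $c\in(0,1)$ and $K<\infty$, depending only on $t$, with the following property. For every bipartite graph and every $\mathbf p\in[2t,1-2t]^m$, there are a set $\mathcal B\subset[n]$ and weights $w_i(Z)$, equal to zero unless $T_i=1$, such that:

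(a) $\pi_{\mathbf p-t}(\mathcal B)\le\Delta^c/2$;

(b) for every $y\in\mathbb R^n$,
$$E_{\mathbf p}\sum_iw_i(Z)y_i=n^{-1}\sum_{i\notin\mathcal B}y_i,\qquad \operatorname{var}_{\mathbf p}\Big\{\sum_iw_i(Z)y_i\Big\}\le K\Delta^c\|y\|_n^2 .$$

The outcome degrees $G_{+i}$ do not appear in these bounds. Each weight may depend on the whole assignment and may be negative.

Apply the theorem to $Z$ to obtain $(\mathcal B_1,w^{(1)})$, and to $1-Z$ to obtain $(\mathcal B_0,w^{(0)})$. Define
$$\hat\tau_\star=\sum_i\{w_i^{(1)}(Z)-w_i^{(0)}(1-Z)\}Y_i .$$
The two sets of weights only multiply $Y_i(\mathbf 1)$ and $Y_i(\mathbf 0)$, respectively. Hence, on $\mathcal Y_\infty$,
$$|E\hat\tau_\star-\tau|\le\frac{|\mathcal B_1|+|\mathcal B_0|}{n},\qquad \operatorname{var}(\hat\tau_\star)\le4K\Delta^c.\tag{1}$$

### 3.2 The threshold for consistency

**Theorem 3.2 (Overlap determines estimability).** There is a constant $K'$, depending only on $t$, such that for every bipartite graph and every $\mathbf p\in[2t,1-2t]^m$,
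$$\max\{b(\mathbf p),b(1-\mathbf p)\}^2\le\mathcal R_\infty(\mathbf p)\le\mathcal R_2(\mathbf p)\le K'\max\{b(\mathbf p-t),b(1-\mathbf p-t)\}^{c}.$$

For a sequence of graphs, define the *critical probability*
$$p_{\rm c}=\inf\{p\in(0,1):b(p)\to0\},\qquad\inf\varnothing=1.$$

**Corollary 3.1.** Fix $p\in(0,1)$.

(a) If $\min(p,1-p)>p_{\rm c}$, then $\mathcal R_2(p)\to0$.

(b) If $\min(p,1-p)<p_{\rm c}$, then no estimator is uniformly consistent, even on $\mathcal Y_\infty$.

Thus observing *one* unit per arm in each subpopulation has the same threshold as estimating $\tau$ for *all* potential outcomes. The graphs of Lu et al. (2025) have $p_{\rm c}=0$, as do those of Example 2 when $\kappa/\log(2d)\to\infty$. Of the two graph conditions in their consistency theorem, $\Delta\to0$ is necessary, while bounded outcome degrees are not.

### 3.3 Risk and confidence intervals when overlap fails

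Put $\varepsilon=1/\log(e/\Delta)$ and
$$\beta(p)=\max\{|A|/n:\pi_p(A)\le\varepsilon\}.$$
This is the largest share of the population that is unlikely to contain any fully treated unit.

**Theorem 3.3 (First-order minimax risk).** Suppose $\Delta\to0$. Uniformly over $p\in[2t,1-2t]$,
$$\beta(p)+\beta(1-p)-o(1)\le\mathcal R_\infty(p)^{1/2}\le\beta(p-t)+\beta(1-p-t)+o(1),$$
and $\hat\tau_\star$ satisfies the upper bound. Consequently,
$$\int_0^1\big|\mathcal R_\infty(p)^{1/2}-\beta(p)-\beta(1-p)\big|\,dp\to0.$$

The sum $\beta(p)+\beta(1-p)$ is the half-width of the bounds of Manski (1990) for an analyst who lacks these shares of the two potential outcome vectors and knows all their other entries. The experiment achieves the same worst-case precision, although it may reveal only a vanishing fraction of those other entries.

**Theorem 3.4 (Confidence intervals).** Let $p\in[2t,1-2t]$ and $\alpha\in(0,1/2)$.

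(a) On every graph, the interval
$$\hat\tau_\star\pm\big\{(|\mathcal B_1|+|\mathcal B_0|)/n+2(K\Delta^c/\alpha)^{1/2}\big\}$$
has coverage at least $1-\alpha$ on $\mathcal Y_\infty$. If $\Delta\to0$, its half-length is at most $\beta(p-t)+\beta(1-p-t)+o(1)$.

(b) Consider any interval with coverage at least $1-\alpha$ on $\mathcal Y_\infty$. When all potential outcomes are zero, its half-length is at least $\beta(p)+\beta(1-p)$ with probability at least $1-2\alpha-2\varepsilon$.

**Remark 3.1 (Changing the estimand).** Theorem 3.1 also supplies a replacement target, in the spirit of Crump et al. (2009). Let $\mathcal E=[n]\setminus(\mathcal B_1\cup\mathcal B_0)$, which is fixed before the experiment, and suppose it is nonempty. Restrict the sum in $\hat\tau_\star$ to $\mathcal E$ and multiply by $n/|\mathcal E|$. The result is unbiased for the total treatment effect on $\mathcal E$, with variance at most $4K\Delta^cn/|\mathcal E|$ on $\mathcal Y_\infty$.

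### 3.4 The roles of the estimator and the design

Inverse probability weighting does not reach the threshold, even with logarithmic degrees.

**Proposition 3.1.** In Example 3, $p_{\rm c}=1-(1-1/\lambda)^{1/2}$. If $p=1/2$ and $4/3<\lambda<\sqrt2$, then $\mathcal R_2(p)=O(n^{-c'})$ for some $c'>0$. Nevertheless, there are outcomes in $\mathcal Y_\infty$ with $\tau=1/2$ for which the Horvitz–Thompson and Hájek estimators both converge to zero in probability.

Theorem 3.2 also depends on the structure of the design. For a general design, define the deficit of each arm as in Definition 2.1.

**Proposition 3.2.** There are experiments with $m=n$, $\mathcal G_{+i}=\{i\}$ and dependent treatments whose minimax risk on $\mathcal Y_\infty$ stays bounded away from zero, although the deficits of both arms tend to zero. The deficits still tend to zero if each unit is discarded independently with probability $1/2$.

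## 4 A feasible estimator

The weights constructed for Theorem 3.1 need not be easy to compute. Once good weights are known to exist, however, convex optimization finds comparable ones. Chen et al. (2020) introduced this approach for general sampling distributions, and Brown-Cohen (2021) implemented it by online gradient descent (Zinkevich, 2003). We give a variant that only needs simulated assignments.

Let $u=n^{-1}\mathbf 1_n$. For weights $w(Z)$ supported on the fully treated units, put
$$\mathcal L(w)=\sup_{\|y\|_n\le1}E\big[\{w(Z)-u\}^{\top}y\big]^2=n\,\lambda_{\max}\big[E\{w(Z)-u\}\{w(Z)-u\}^\top\big],$$
and let $\mathcal L^*=\inf_w\mathcal L(w)$. Let $\mathcal S$ be the set of positive semidefinite $n\times n$ matrices with trace one. For $\Sigma\in\mathcal S$, let $w_\Sigma(z)$ minimize $(w-u)^\top\Sigma(w-u)$ over vectors that are supported on the units fully treated under $z$ and satisfy $\|w-u\|_2\le1$.

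Start from $\Sigma_1=I_n/n$. For $j=1,\dots,M$:

1. Simulate $Z^{(j)}\sim P_{\mathbf p}$ and put $e_j=w_{\Sigma_j}(Z^{(j)})-u$.
2. Let $\Sigma_{j+1}$ be the Frobenius projection of $\Sigma_j+(2/M)^{1/2}e_je_j^\top$ onto $\mathcal S$.

For the actual assignment, use $\hat w(Z)=M^{-1}\sum_{j=1}^Mw_{\Sigma_j}(Z)$.

**Proposition 4.1.** Averaging over the simulations, $E\mathcal L(\hat w)\le2\mathcal L^*+3nM^{-1/2}$. With $M=n^4$ in each arm, the resulting estimator of $\tau$ satisfies the upper bound of Theorem 3.2, with a larger $K'$, for every admissible $t$.

Each iteration requires one convex quadratic minimization over a ball and one eigendecomposition. The procedure uses neither $t$ nor $p_{\rm c}$, and it is consistent whenever $\min(p,1-p)>p_{\rm c}$.

## 5 Discussion

Under independent assignment, the limit of model-free estimation is set by whether subpopulations are observed at all. Above the critical probability, suitable weights estimate the total treatment effect. Below it, a different estimand, a different design or an outcome model is needed.

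Three questions remain. First, Corollary 3.1 does not decide the boundary case $\min(p,1-p)=p_{\rm c}$. Second, our exponent $c$ is small and our constants are large. The bounds locate the threshold and the first-order risk, but they do not give the optimal convergence rate, and the interval in Theorem 3.4 will be wide in moderate samples. In applications one should evaluate $\mathcal L(\hat w)$ by simulation instead. Third, Proposition 3.2 raises the question of which dependent designs admit a similar characterization.

---

# Supplementary Material

Section A proves a general weighting theorem. Section B derives the results in the main text.

## A A general weighting theorem

### A.1 Statement and classical tools

For $\nu\in[0,\infty)^n$, write $\nu(A)=\sum_{i\in A}\nu_i$ and $\|y\|_\nu^2=\sum_i\nu_iy_i^2$.

**Theorem A.1.** There are $c\in(0,1)$ and $K_0<\infty$, depending only on $t$, with the following property. Let $\mathbf p\in[2t,1-2t]^m$ and $\nu\in[0,1/n]^n$ satisfy
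$$\nu(A)\le\pi_{\mathbf p-t}(A)\quad\text{for all }A\subset[n].\tag{A.1}$$
Then there are weights $w_i(Z)$, equal to zero unless $T_i=1$, such that for all $y\in\mathbb R^n$,
$$E_{\mathbf p}\sum_iw_i(Z)y_i=\nu^\top y,\qquad \operatorname{var}_{\mathbf p}\Big\{\sum_iw_i(Z)y_i\Big\}\le K_0\Delta^{2c}\|y\|_\nu^2.$$

Condition (A.1) lets us select one fully treated unit with distribution $\nu$. This gives an unbiased estimator with bounded variance, and the task is to make that variance small. We show that a small amount of re-randomization can be imitated using only observed outcomes. We then extrapolate to complete re-randomization, which replaces the estimator by its mean.

The use of hypercontractivity to exploit small influences comes from Kahn et al. (1988) and Benjamini et al. (1999). Analytic extrapolation in a noise parameter is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

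The functions
$$\chi^{\mathbf r}_S(z)=\prod_{k\in S}\frac{z_k-r_k}{\{r_k(1-r_k)\}^{1/2}}\qquad(S\subset[m])$$
form an orthonormal basis of $L_2(P_{\mathbf r})$. The noise operator is defined by $\mathsf N_x\chi_S^{\mathbf r}=x^{|S|}\chi_S^{\mathbf r}$. Put $D_kf(z)=f(z\cup\{k\})-f(z\setminus\{k\})$ and $D_U=\prod_{k\in U}D_k$. We use three classical facts.

**Fact 1** (Edmonds, 1970). Let $\pi$ be a nondecreasing submodular function on the subsets of $[n]$, with $\pi(\varnothing)=0$. To each ordered list $(i_1,\dots,i_\ell)$ of distinct elements, possibly empty, associate the vector with entry $\pi(\{i_1,\dots,i_j\})-\pi(\{i_1,\dots,i_{j-1}\})$ at $i_j$ and zero off the list. The convex hull of these vectors is $\{\nu\ge0:\nu(A)\le\pi(A)\text{ for all }A\}$.

**Fact 2** (Harris, 1960; Strassen, 1965). Condition a product law on the subsets of a finite set on a decreasing event of positive probability. A draw from the conditional law can be coupled with a draw from the original law so that the former is contained in the latter.

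**Fact 3** (Hypercontractivity; O'Donnell, 2014, Chapter 10). If $\mathbf r\in[t,1-t]^m$, $q>2$ and $0\le x\le(q-1)^{-1/2}t^{1/2-1/q}$, then $\|\mathsf N_xf\|_q\le\|f\|_2$ under $P_{\mathbf r}$.

Set
$$\rho=e^{-t},\qquad\delta_*=t(1-t)(1-\rho).$$
Choose $q>2$, depending only on $t$, so close to 2 that Fact 3 applies with $x=\sqrt\rho$. Put $\gamma=1/2-1/q\in(0,1/2)$.

### A.2 Three lemmas

**Lemma A.1 (Thinning).** Suppose $a_k/(1-a_k)=\rho^2a_k'/(1-a_k')$ for all $k$. Let $V'\sim P_{\mathbf a'}$, and obtain $V$ by retaining each $k\in V'$ independently with probability $a_k/a_k'$. Then $V\sim P_{\mathbf a}$ and
$$E\{\chi_S^{\mathbf a}(V)\mid V'\}=\rho^{|S|}\chi_S^{\mathbf a'}(V').$$

*Proof.* We have $E(V_k-a_k\mid V')=(a_k/a_k')(V_k'-a_k')$. Standardize, and multiply over $k\in S$ using conditional independence. ∎

**Lemma A.2 (Derivatives).** Let $\mathbf r\in[t,1-t]^m$, $h=\mathsf N_\rho h^\circ$ and $0\le\delta\le\delta_*$. Under $P_{\mathbf r}$,
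$$\sum_{U\subset[m]}\delta^{|U|}\|D_Uh\|_q^2\le\|h^\circ\|_2^2.$$

*Proof.* Put $h^1=\mathsf N_{\sqrt\rho}h^\circ$. Since $D_Uh=\rho^{|U|/2}\mathsf N_{\sqrt\rho}D_Uh^1$, Fact 3 gives $\|D_Uh\|_q\le\|D_Uh^1\|_2$. By Parseval's identity,
$$\sum_U\delta^{|U|}\|D_Uh^1\|_2^2=\sum_S\langle h^\circ,\chi_S^{\mathbf r}\rangle^2\prod_{k\in S}\rho\Big\{1+\frac{\delta}{r_k(1-r_k)}\Big\}.$$
Each factor in the product is at most $\rho(2-\rho)\le1$. ∎

**Lemma A.3 (Extrapolation).** Let $J\ge1$, $\delta_j=j\delta_*/J$ and $x_j=\rho^2(1-\delta_j)$ for $j=0,\dots,J$. There are real numbers $\lambda_0,\dots,\lambda_J$ with
$$\sum_j\lambda_j=1,\qquad\sum_j|\lambda_j|\le2(2e/\delta_*)^J,\qquad\Big|\sum_j\lambda_jx_j^a\Big|\le2\rho^{2J}\quad(a=1,2,\dots).$$

*Proof.* The Blaschke product $Q(x)=\prod_{j=1}^J(x-x_j)/(1-x_jx)$ has modulus one on the unit circle. For $j\ge1$, put $\lambda_j=-Q(0)/\{x_jQ'(x_j)\}$. For integers $a\ge0$, the residue theorem gives
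$$\frac1{2\pi\mathrm i}\oint_{|x|=1}\frac{x^aQ(0)}{xQ(x)}\,dx=\mathbb 1\{a=0\}-\sum_{j=1}^J\lambda_jx_j^a .$$
The left side has modulus at most $|Q(0)|\le\rho^{2J}$. Put $\lambda_0=1-\sum_{j\ge1}\lambda_j$. The case $a=0$ gives $|\lambda_0|\le\rho^{2J}$, and the cases $a\ge1$ then give the last assertion.

For $j\ge1$, we have $|Q(0)/x_j|\le\rho^{2(J-1)}$ and
$$|Q'(x_j)|\ge\prod_{l\in[J]\setminus\{j\}}|x_j-x_l|=(\rho^2\delta_*/J)^{J-1}(j-1)!\,(J-j)! .$$
Therefore $\sum_{j\ge1}|\lambda_j|\le(2J/\delta_*)^{J-1}/(J-1)!\le(2e/\delta_*)^J$. ∎

### A.3 Proof of Theorem A.1

Call a function of $z$ *observable* if it has the form $\sum_iw_i(z)y_i$, with weights that do not depend on $y$ and vanish unless $\mathcal G_{+i}\subset z$. If $g$ is observable, then so is $z\mapsto\sum_{v\subset z}a(v,z)g(v)$ for any real coefficients not depending on $y$.

Define $r_k$ and $s_k$ by multiplying the odds of $p_k$ by $\rho^2$ and $\rho^4$, respectively. The logistic function is $1/4$-Lipschitz, so $p_k-t\le s_k\le r_k\le p_k$. In particular, $\mathbf r\in[t,1-t]^m$. Below, norms and inner products of functions, and noise operators, refer to $P_{\mathbf r}$.

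**Step I. Selecting one unit.** The function $\pi_{\mathbf s}$ is the probability of a union of events, so it is nondecreasing and submodular. By (A.1), $\nu(A)\le\pi_{\mathbf s}(A)$ for all $A$.

For a list $\sigma$ and an assignment $v$, let $I(\sigma,v)$ be the first unit $i$ in $\sigma$ with $\mathcal G_{+i}\subset v$. If there is none, set $I(\sigma,v)=*$, with $y_*=0$ and $\mathcal G_{+*}=\varnothing$. The vector associated with $\sigma$ in Fact 1 has entries $P_{\mathbf s}\{v:I(\sigma,v)=i\}$. Hence there is a random list $\sigma$, independent of $V\sim P_{\mathbf s}$, such that
$$P\{I(\sigma,V)=i\}=\nu_i\qquad(i\in[n]).$$

Take $V=W\cap H$, where $W\sim P_{\mathbf r}$ and $H$ contains each $k$ independently with probability $s_k/r_k$. Here $W$, $H$ and $\sigma$ are independent. Define the observable function
$$g(z)=E\{y_{I(\sigma,W\cap H)}\mid W=z\}.$$
Let $g^\circ$ have the same coefficients in the basis $\chi^{\mathbf r}$ as $v\mapsto Ey_{I(\sigma,v)}$ has in the basis $\chi^{\mathbf s}$. Lemma A.1 and Jensen's inequality give
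$$g=\mathsf N_\rho g^\circ,\qquad\langle g^\circ,1\rangle=\nu^\top y,\qquad\|g^\circ\|_2\le\|y\|_\nu.\tag{A.2}$$

**Step II. Decoupling the assignment from the selected units.** Fix $\delta\in[0,\delta_*]$ and put $L=\lceil\Delta^{-1/2}\rceil$. Take $W\sim P_{\mathbf r}$, a set $R\sim P_\delta$, and $L$ copies $(\sigma_l,H_l)$ of $(\sigma,H)$, all independent. Define
$$I_l=I(\sigma_l,W\cap H_l),\qquad B=\bigcup_{l=1}^L\mathcal G_{+I_l},\qquad\hat g=L^{-1}\sum_{l=1}^Ly_{I_l}.$$
Given $W$, the $y_{I_l}$ are independent with mean $g(W)$. Therefore
$$E\{\hat g-g(W)\}^2\le\|y\|_\nu^2/L,\qquad P(k\in B)\le L\nu(\mathcal G_{k+})\le L\Delta.\tag{A.3}$$

Let $\mathcal F$ be generated by $R$, $W\setminus R$ and all the $(\sigma_l,H_l,I_l)$. Specifying the $I_l$ imposes two conditions on $W\cap R$. First, it contains $B\cap R$. Second, for each $l$, no unit preceding $I_l$ in $\sigma_l$ has its neighborhood inside $W\cap H_l$. When $I_l=*$, this applies to the whole list. The second condition is decreasing in $W$. Thus, given $\mathcal F$, the set $W\cap(R\setminus B)$ has the product law on $R\setminus B$ conditioned on a decreasing event.

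Apply Fact 2 conditionally on $\mathcal F$, and add fresh independent coordinates on $R\cap B$. We obtain a set $V'\subset R$ that contains $W\cap(R\setminus B)$ and, given $\mathcal F$, has independent $\mathrm{Bernoulli}(r_k)$ coordinates on $R$. Put $W'=(W\setminus R)\cup V'$. Then
$$W\setminus W'\subset R\cap B,\qquad E\{f(W')\mid\mathcal F\}=(\mathsf E_Rf)(W)\quad\text{for all }f,\tag{A.4}$$
where $\mathsf E_R$ averages over the coordinates in $R$. In particular, $W'\sim P_{\mathbf r}$ given $R$. None of this construction depends on $y$.

The variable $\hat g$ is $\mathcal F$-measurable, $R$ is independent of $(W,\hat g)$, and the average of $\mathsf E_R$ over $R$ is $\mathsf N_{1-\delta}$. Hence $E\{\hat gf(W')\}=\langle g,\mathsf N_{1-\delta}f\rangle$. By (A.3) and the Cauchy–Schwarz inequality,
$$\big|E\{g(W)f(W')\}-\langle g,\mathsf N_{1-\delta}f\rangle\big|\le L^{-1/2}\|y\|_\nu\|f\|_2.\tag{A.5}$$

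**Step III. Restoring observability.** The function $E\{g(W)\mid W'=z\}$ need not be observable, because $W$ need not lie inside $W'$. We repair this with a signed measure.

Write $[a,a']$ for the point mass at $(a,a')\in\{0,1\}^2$. For assignments $v,v'$, let $\phi_{v,v'}$ be the product over $k$ of the following measures. If $(v_k,v_k')\ne(1,0)$, use $[v_k,v_k']$. Otherwise use
$$[1,1]+[0,0]-[0,1]=[1,0]+\big([1,1]-[1,0]-[0,1]+[0,0]\big).$$
The left side shows that $\phi_{v,v'}$ is supported on pairs whose first member is contained in the second. Expanding the product using the right side gives
$$\int g\otimes f\,d\phi_{v,v'}=\sum_{U\subset v\setminus v'}D_Ug(v)\,D_Uf(v').$$
Put $\bar\phi=E\phi_{W,W'}$ and
$$g_\delta(z)=P_{\mathbf r}(z)^{-1}\sum_{v\subset z}\bar\phi(v,z)g(v).$$
Then $g_\delta$ is observable, and
$$\langle g_\delta,f\rangle=E\{g(W)f(W')\}+\sum_{U\ne\varnothing}E\big[\mathbb 1\{U\subset W\setminus W'\}D_Ug(W)D_Uf(W')\big].\tag{A.6}$$
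Taking $f=1$ shows that $g_\delta$ has mean $\nu^\top y$.

Now let $f=\mathsf N_\rho f^\circ$ with $\|f^\circ\|_2\le1$. By (A.4), the indicator in (A.6) is at most $\mathbb 1\{U\subset R\}\mathbb 1\{U\subset B\}$. Given $R$, the pair $(W,B)$ has its unconditional law and $W'\sim P_{\mathbf r}$. Apply Hölder's inequality conditionally on $R$, with exponents $1/\gamma$, $q$ and $2$. Since $P(U\subset B)\le L\Delta$ for $U\neq\varnothing$, the term indexed by $U$ has absolute value at most
$$\delta^{|U|}(L\Delta)^\gamma\|D_Ug\|_q\|D_Uf\|_2 .$$
By the Cauchy–Schwarz inequality, Lemma A.2 and (A.2), these bounds sum to at most $(L\Delta)^\gamma\|y\|_\nu$.

Combine this with (A.5), and note that $\langle g,\mathsf N_{1-\delta}f\rangle=\langle\mathsf N_{\rho^2(1-\delta)}g^\circ,f^\circ\rangle$. Taking the supremum over $f^\circ$ yields
$$\big\|\mathsf N_\rho g_\delta-\mathsf N_{\rho^2(1-\delta)}g^\circ\big\|_2\le\{L^{-1/2}+(L\Delta)^\gamma\}\|y\|_\nu\le3\Delta^{\gamma/2}\|y\|_\nu.\tag{A.7}$$

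**Step IV. Extrapolating to the mean.** With the coefficients of Lemma A.3, put $\tilde g=\sum_{j=0}^J\lambda_jg_{\delta_j}$. This function is observable and has mean $\nu^\top y$. The operator $\sum_j\lambda_j\mathsf N_{x_j}$ preserves constants and has norm at most $2\rho^{2J}$ on mean-zero functions. By (A.2) and (A.7),
$$\|\mathsf N_\rho\tilde g-\nu^\top y\|_2\le\big\{2\rho^{2J}+6(2e/\delta_*)^J\Delta^{\gamma/2}\big\}\|y\|_\nu .$$
Set
$$\omega=\log(2e/\delta_*),\qquad J=1+\Big\lfloor\frac{\gamma\log(1/\Delta)}{4\omega}\Big\rfloor,\qquad c=\frac{t\gamma}{2\omega}\le\frac\gamma4 .$$
Then $\rho^{2J}\le\Delta^c$ and $e^{\omega J}\Delta^{\gamma/2}\le e^\omega\Delta^c$. The bound is therefore at most $(2+6e^\omega)\Delta^c\|y\|_\nu$.

Finally, thin the actual assignment $Z\sim P_{\mathbf p}$ to $W\sim P_{\mathbf r}$ as in Lemma A.1, and use the estimator $E\{\tilde g(W)\mid Z\}$. It is observable because $W\subset Z$. By Lemma A.1, its coefficients in the basis $\chi^{\mathbf p}$ equal those of $\mathsf N_\rho\tilde g$ in the basis $\chi^{\mathbf r}$. It thus has mean $\nu^\top y$ and the required variance, with $K_0=(2+6e^\omega)^2$. ∎

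## B Proofs

### B.1 Proof of Theorem 3.1

Write $\pi=\pi_{\mathbf p-t}$ and $\Lambda=2\Delta^{-c}$. Let $\mathcal B$ maximize $|A|/n-\Lambda\pi(A)$ over $A\subset[n]$. Comparison with the empty set gives $\pi(\mathcal B)\le1/\Lambda$, which is (a).

If $A$ is disjoint from $\mathcal B$, comparison with $A\cup\mathcal B$ gives
$$|A|/n\le\Lambda\{\pi(A\cup\mathcal B)-\pi(\mathcal B)\}\le\Lambda\pi(A).$$
Since $\pi$ is nondecreasing, $\nu_i=\mathbb 1\{i\notin\mathcal B\}/(n\Lambda)$ satisfies (A.1). Multiply the weights of Theorem A.1 by $\Lambda$. The resulting estimator has the mean stated in (b), and its variance is at most
$$\Lambda^2K_0\Delta^{2c}\|y\|_\nu^2\le2K_0\Delta^c\|y\|_n^2.\qquad∎$$

### B.2 Proofs of Theorem 3.2 and Corollary 3.1

For the lower bound we use the two-table argument, as in Karwa and Airoldi (2026). Given $A_1,A_0\subset[n]$, define outcomes in $\mathcal Y_\infty$ by
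$$Y_i^\pm(z)=\pm\Big[\mathbb 1\{i\in A_1\}\prod_{k\in\mathcal G_{+i}}z_k-\mathbb 1\{i\in A_0\}\prod_{k\in\mathcal G_{+i}}(1-z_k)\Big].$$
Their effects are $\pm h$, where $h=(|A_1|+|A_0|)/n$. Let $\Omega$ be the event that $A_1$ has no fully treated unit and $A_0$ has no fully control unit. On $\Omega$, all observed outcomes are zero under both tables. Since $\{(x-h)^2+(x+h)^2\}/2\ge h^2$ for all $x$,
$$\mathcal R_\infty(\mathbf p)\ge h^2P_{\mathbf p}(\Omega).\tag{B.1}$$
Taking one set empty and using $P(\Omega)\ge P(\Omega)^2$ gives the lower bound.

For the upper bound, write $b=b(\mathbf p-t)$. Theorem 3.1(a) gives $|\mathcal B_1|/n\le2b$. No unit of $\mathcal G_{k+}$ is fully treated when $Z_k=0$, an event of probability at least $3t$ under $P_{\mathbf p-t}$. Hence $\Delta\le b/(3t)$.

If $\|y\|_n\le1$, the Cauchy–Schwarz inequality bounds the squared bias $(n^{-1}\sum_{i\in\mathcal B_1}y_i)^2$ by $|\mathcal B_1|/n$. In the notation of Section 4,
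$$\mathcal L^*\le\mathcal L(w^{(1)})\le2b+K\{b/(3t)\}^c\le\{2+K/(3t)\}b^c.\tag{B.2}$$
The same argument applies to the control arm. The triangle inequality proves the theorem with $K'=4\{2+K/(3t)\}$.

For Corollary 3.1(a), choose $t$ with $2t\le\min(p,1-p)$ and $\min(p,1-p)-t>p_{\rm c}$, and use the monotonicity of $b$. For (b), the lower bound gives $\limsup\mathcal R_\infty(p)>0$. A uniformly consistent estimator, truncated to $[-2,2]$, would contradict this. ∎

### B.3 Proofs of Theorems 3.3 and 3.4

Let $A_1$ and $A_0$ attain $\beta(p)$ and $\beta(1-p)$. Then $P(\Omega)\ge1-2\varepsilon$, so (B.1) gives the lower bound in Theorem 3.3. Since $\Delta\to0$, eventually $\Delta^c/2\le\varepsilon$. Theorem 3.1(a) then gives
$$|\mathcal B_1|/n\le\beta(p-t),\qquad|\mathcal B_0|/n\le\beta(1-p-t),\tag{B.3}$$
and the upper bound follows from (1).

The function $\beta$ is nonincreasing with values in $[0,1]$, so $\int_{2t}^{1-2t}\{\beta(p-t)-\beta(p)\}\,dp\le t$. The integrand in the theorem is at most 2 everywhere. The upper limit of its integral is therefore at most $2t+8t$. Letting $t\downarrow0$ completes the proof of Theorem 3.3.

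Theorem 3.4(a) follows from (1), Chebyshev's inequality and (B.3). For (b), the tables $Y^+$, $Y^-$ and $0$ produce the same data on $\Omega$. With probability at least $1-2\varepsilon-2\alpha$, the event $\Omega$ occurs, the interval computed under $Y^+$ contains $h$, and the interval computed under $Y^-$ contains $-h$. The interval computed under the zero table then contains both. ∎

### B.4 Proof of Proposition 3.1

A market has a fully treated customer exactly when each category has a treated item. This has probability $\theta=\{1-(1-p)^2\}^d$. If $N\theta\to0$, taking $A$ to be all market customers gives $\liminf b(p)\ge1/2$.

Conversely, in each market that has a fully treated customer, choose one uniformly. By symmetry, each customer is chosen with probability $\theta2^{-d}$. A customer with a private item is fully treated with probability $p\ge\theta2^{-d}$. Independence across markets and private items gives
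$$1-\pi_p(A)\le\exp(-\theta2^{-d}|A|)=\exp(-2N\theta|A|/n).$$
Thus $b(p)\le1/(2N\theta)$. The critical probability therefore solves $\lambda\{1-(1-p)^2\}=1$, and above it $b(p)$ decays polynomially in $n$. Since $p_{\rm c}<1/2$ when $\lambda>4/3$, Theorem 3.2 gives the stated risk bound.

Now let $p=1/2$. Set $Y_i(z)=\prod_{k\in\mathcal G_{+i}}z_k$ for market customers and $Y_i(z)=0$ for the others. Then $\tau=1/2$, and the control terms of both estimators vanish. The number $X_j$ of fully treated customers in market $j$ is a product of $d$ independent $\mathrm{Binomial}(2,1/2)$ variables. The Horvitz–Thompson estimator is
$$n^{-1}\sum_iT_iY_i/p^{G_{+i}}=\sum_jX_j/(2N).$$
For $0<s<1$,
$$E\Big(N^{-1}\sum_jX_j\Big)^s\le N^{1-s}(1/2+2^{s-2})^d\le2e^{d\psi(s)},$$
where $\psi(s)=(1-s)\log\lambda+\log(1/2+2^{s-2})$. We have $\psi(1)=0$ and $\psi'(1)=\log(\sqrt2/\lambda)>0$, so $\psi(s)<0$ for some $s\in(0,1)$. The Horvitz–Thompson estimator therefore tends to zero in probability.

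The Hájek estimator divides it by $n^{-1}\sum_iT_i/p^{G_{+i}}$. The customers with private items contribute $1/2+o_P(1)$ to this denominator, so the Hájek estimator also tends to zero. ∎

### B.5 Proof of Proposition 3.2

Index the units by $\{-1,1\}^d$, let $d\to\infty$, and put $N=\lfloor d^{1/3}\rfloor$. Draw $X_0$ uniformly. Independently obtain $X_1,\dots,X_N$ from $X_0$ by flipping each coordinate independently with probability $1/4$. Treat exactly the units $X_1,\dots,X_N$.

Reverse hypercontractivity (Mossel et al., 2006) states that $P(X_1\in A,X_0\in A')\ge a^4$ whenever $A$ and $A'$ both have share at least $a$. Hence, if $A$ has share at least $a$, then $P(X_1\in A\mid X_0)\ge a^4$ outside an event of probability less than $a$. The draws are distinct with probability $1-o(1)$. Even after the random discarding, $A$ therefore has no treated unit with probability at most $a+(1-a^4/2)^N+o(1)$. It has no control unit with probability at most $2^{N-an}$. Smaller sets contribute at most $a$ to either deficit. Since $a>0$ is arbitrary, both deficits tend to zero.

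For the risk, let $\theta$ be a uniform sign and let $\xi\sim\mathcal N(0,I_d)$ be independent of it. Use the prior
$$Y_x(0)=0,\qquad Y_x(1)=\operatorname{sign}(\theta+\xi^\top x/\sqrt d).$$
Since $\|\xi\|_2^2/d\to1$ and $\max_k\xi_k^2/d\to0$ in probability, the central limit theorem gives $\tau=\theta\{2\Phi(1)-1\}+o_P(1)$, where $\Phi$ is the standard normal distribution function.

Given $\theta$ and the draws, the observed outcomes are a function of a $\mathcal N(\theta\mathbf 1_N,\Gamma)$ vector, where $\Gamma_{jl}=X_j^\top X_l/d$. We have
$$E\big\|\Gamma-\tfrac34I_N-\tfrac14\mathbf 1_N\mathbf 1_N^\top\big\|_F^2\le N^2/d\to0.$$
With probability tending to one, $\Gamma\succeq\frac12I_N+\frac14\mathbf 1_N\mathbf 1_N^\top$, and so $\mathbf 1_N^\top\Gamma^{-1}\mathbf 1_N\le4$. Every guess of $\theta$ therefore errs with probability at least $\Phi(-2)-o(1)$. Applying this to the sign of an estimator bounds its Bayes risk, and hence the minimax risk, away from zero. ∎

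### B.6 Proof of Proposition 4.1

For any weights $w$, bounding the trace by $n$ times the largest eigenvalue gives $E\|w-u\|_2^2\le\mathcal L(w)$. Replace $w$ by zero whenever $\|w-u\|_2>1$. This happens with probability at most $\mathcal L(w)$, and $n\|u\|_2^2=1$. The modified weights are thus feasible in the definition of $w_\Sigma$ and have risk at most $2\mathcal L(w)$.

Let $V_j$ be the conditional mean of $e_je_j^\top$ given the earlier simulations. By the minimizing property of $w_{\Sigma_j}$, we have $\operatorname{tr}(\Sigma_jV_j)\le2\mathcal L^*/n$.

Put $\eta=(2/M)^{1/2}$. Projection is a contraction and $\|e_je_j^\top\|_F\le1$, so for every $\Sigma\in\mathcal S$,
$$\|\Sigma_{j+1}-\Sigma\|_F^2\le\|\Sigma_j-\Sigma\|_F^2+2\eta\,e_j^\top(\Sigma_j-\Sigma)e_j+\eta^2 .$$
Sum over $j$, use $\|\Sigma_1-\Sigma\|_F^2\le2$, and maximize over $\Sigma$. This gives
$$\lambda_{\max}\Big(\sum_je_je_j^\top\Big)\le\sum_je_j^\top\Sigma_je_j+(2M)^{1/2}.$$
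Orthogonality of martingale differences gives $E\|\sum_j(V_j-e_je_j^\top)\|_F\le M^{1/2}$. By convexity,
$$E\mathcal L(\hat w)\le\frac nM\,E\lambda_{\max}\Big(\sum_jV_j\Big)\le2\mathcal L^*+(1+\sqrt2)\,nM^{-1/2}.$$
For $M=n^4$, the last term is at most $3/n\le3\Delta\le b(\mathbf p-t)/t$. Applying this and (B.2) to both arms completes the proof. ∎
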